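\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The Optimal Asymptotic Throughput Guarantee of Network Coding with Hard Deadlines over Arbitrarily Time-varying Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far network coding (NC) can adapt to channel dynamics when a packet counts only if all $N$ receivers decode it by a hard deadline. Feedback is perfect and erasures are independent, but their probabilities may vary arbitrarily across receivers and slots. A transmitter that knows these probabilities in advance approaches the cut-set bound with one coded block. Without this knowledge, we show that for fixed $N$ and long deadlines the largest fraction of the cut-set bound that can be guaranteed is \emph{exactly} $1/\lceil N/2\rceil$. The converse covers all causal codes with zero-error decoding, linear or not, even when the current erasure probabilities are known. The fraction is attained by a pairing algorithm that combines at most two packets per slot and estimates nothing. In contrast, policies that finish one block before starting the next guarantee no positive fraction for any $N\ge2$, however the block size is adapted. If packets must be delivered in order, the optimal fraction is exactly $1/N$. Finally, if the current probabilities are known and every nonzero success probability is at least a fixed positive constant, the optimal fraction rises to $1/(\ln N+O(\ln\ln N))$.
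\end{abstract}

\section{Introduction}
Real-time multimedia traffic must reach its receivers by a deadline, and mobile receivers move in and out of coverage while the deadline approaches. Over stationary erasure channels, \textit{network coding} (NC) serves a broadcast group at nearly the rate of its weakest member \cite{eryilmaz}. In this paper, we determine how much of this benefit survives when the channels change unpredictably.

Under a hard deadline, a coded block that is too large is lost, so the block size must be chosen with care \cite{ganga}. Yang, Sagduyu, Li and Zhang \cite{yang} count the packets decoded by \emph{all} receivers within $T$ slots, and adapt the block size to the remaining time. Their analysis is for identical, stationary channels. They note that it extends to unequal erasure probabilities, and they add a channel learning scheme aimed at mobile networks. This raises the question of how well their policies, or any others, can perform when the channels are both unequal and time-varying.

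Feedback also allows coding without blocks. Durvy, Fragouli and Thiran \cite{durvy} have shown that with two receivers every reception can yield a new decoded packet, and that no online scheme has this property for three. Decoding delay has been studied further in \cite{keller,drinea,sundar}, and immediately decodable codes with deadlines in \cite{li}. Deadline scheduling of unicast flows with known erasure patterns is treated in \cite{ovaisi}. Langberg and Sabag \cite{ls1,ls2} have compared point-to-point rateless codes with a benchmark that knows the channel, and we take a similar competitive view.

To our knowledge, the best worst-case guarantee for the objective of \cite{yang} has not been determined. The difficulty is that the receivers must decode the \emph{same} packets, while the transmitter knows neither how many packets will be feasible nor which receivers will be the bottleneck. We measure throughput as a fraction of the cut-set bound, for fixed $N$ and up to $o(T)$ packets, and obtain the following results.
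\begin{itemize}
\item We show that the block policies of \cite{yang} guarantee no positive fraction for $N\ge2$, even if they learn the current channel perfectly. We then develop a pairing algorithm that guarantees the fraction $1/\lceil N/2\rceil$ for all erasure probabilities.
\item We prove that $1/\lceil N/2\rceil$ is optimal for every $N$, among all causal codes with zero-error decoding. Thus a third receiver halves the guarantee, and the guarantee is never more than twice the fraction $1/N$ obtained by serving the receivers separately. For in-order delivery, $1/N$ itself is optimal.
\item We consider receivers that are, in each slot, either out of coverage or reached with probability at least a constant $p_0>0$. If the current probabilities are known, the optimal fraction is $1/(\ln N+O(\ln\ln N))$.
\end{itemize}

Several of our tools are known. The coding step within a pair is the two-receiver idea of \cite{durvy}. Our addition is a rule for pairing receivers and selecting packets that keeps all $N$ decoded sets nearly nested. The first converse pools receivers into a physically degraded channel, as in \cite{elgamal,wang,gatzianas}. Those bounds concern messages fixed in advance, whereas here the delivered packets may depend on the erasures. The second converse follows the reasoning of priority encoding transmission \cite{pet}, with the sliding-window inequality of \cite{jiang}. Random thresholds and randomly shifted geometric sequences are standard in online search \cite{elyaniv,kao}.

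Section \ref{sec:model} gives the model and treats block policies. Section \ref{sec:pair} presents the pairing algorithm and its converse. Section \ref{sec:cover} treats known coverage, and Section \ref{sec:concl} concludes. Every proof outline is completed in the Appendix.

\section{Throughput Guarantee vs. Channel Dynamics}\label{sec:model}
\subsection{System Model}
One transmitter serves $N$ receivers in slots $t=1,\dots,T$. It holds $M\ge T$ packets $W=(W_1,\dots,W_M)$, which are independent and uniform on a finite field $\mathbb F$ with $|\mathbb F|\ge T$. Entropies are taken to base $|\mathbb F|$. In slot $t$ it sends $X_t\in\mathbb F$. Receiver $i$ hears $X_t$ with probability $p_{i,t}$, and otherwise sees an erasure. Erasures are independent across receivers and slots, and independent of $W$.

We call the array $(p_{i,t})$ the \emph{profile}. A profile is \emph{on-off} if all its entries are $0$ or $1$. The set $E_t$ of receivers that hear slot $t$ is fed back at the end of that slot, and we write $E^t=(E_1,\dots,E_t)$.

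\begin{defn}
A policy sends $X_t=\phi_t(W,U,E^{t-1})$, where the functions $\phi_t$ are arbitrary and the random seed $U$ is independent of the packets and erasures. The policy is blind if $\phi_t$ does not depend on the profile. It is informed if $\phi_t$ may depend on all $p_{i,s}$ with $s\le t$.
\end{defn}

An informed policy models perfect learning of the current channel. As in \cite{yang}, coding coefficients and other control information are free: the receivers are given the encoding functions, $U$ and $E^T$. Once these are fixed, the symbols heard by a receiver are functions of $W$. The receiver \emph{decodes} packet $k$ if these symbols determine $W_k$ for every value of $W$. Let $D$ be the number of packets decoded by all receivers at the deadline. The \emph{throughput} is $V=\Ex D$.

\subsection{Problem Formulation: A Competitive View}
Let $Z$ be the smallest number of slots heard by any receiver. The \emph{cut-set bound} is
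\begin{equation}
C=\min_{i}\sum_{t=1}^T p_{i,t}.
\end{equation}
Since $k$ symbols determine at most $k$ packets, $V\le\Ex Z\le C$. We will use the following standard estimate.

\begin{lm}\label{lm:min}
Let each of $S_1,\dots,S_N$ be a sum of independent Bernoulli variables, with $\Ex S_i\ge\mu>0$. Then, for $a\ge0$,
\begin{align*}
\Pr(\min_iS_i\le\mu-a)&\le Ne^{-a^2/(2\mu)},\\
\Ex\min_iS_i&\ge\mu-\sqrt{2\mu\ln N}.
\end{align*}
\end{lm}

A block of $K$ packets can be coded so that any $K$ receptions decode it. To do so, treat the packets as the coefficients of a polynomial and evaluate it at a different point in each slot. By Lemma \ref{lm:min}, one block of size $\lfloor C-\sqrt{2C\ln(NT)}\rfloor$, when this is positive, fails with probability at most $1/T$. Hence a transmitter that knows $C$ in advance achieves $C-o(T)$ on every profile, which makes $C$ the natural benchmark.

\begin{defn}
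Fix $N$. A sequence of policies, one for each $T$, guarantees the fraction $c$ on a class of profiles if $V\ge cC-o(T)$ as $T\to\infty$, uniformly over the class.
\end{defn}

\subsection{Block Network Coding under Channel Dynamics}
A \emph{block policy} selects a block of new packets and sends coded packets of it until every receiver has decoded it. It then selects the next block. Only completed blocks are credited. This is the class over which \cite{yang} optimizes, and we allow the block sizes to be chosen by any randomized, informed rule. Write $\eta_k=1+\frac12+\dots+\frac1k$.

\begin{prop}\label{prop:block}
Let $N\ge2$ and $1\le n\le m=\lfloor T/2\rfloor$. For every block policy there is an on-off profile with $C\ge n$ and
\[
V\le \frac{C}{1+\eta_m-\eta_n}.
\]
Hence block policies guarantee no positive fraction. On the other hand, a single block of suitably random size achieves $V=\Ex Z/\eta_T$ on every profile.
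\end{prop}
\textit{Proof outline:} One receiver leaves before the others arrive. Only the first block can then be completed, and its size must be chosen before the length of their stay is known. \hfill$\square$

\section{Network Coding with Adaptive Pairing}\label{sec:pair}
\subsection{The Pairing Policy}
If the decoded sets were nested, the smallest of them would be common to all receivers. The policy below keeps them nested up to $N$ packets each, while serving two receivers at a time.

For each receiver $i$, the transmitter tracks a set $\cS_i$ of \emph{stored} packets, which $i$ has decoded, and a subset $\cR_i\subseteq\cS_i$ of \emph{registered} packets. The sets $\cR_1,\dots,\cR_N$ will form a chain under inclusion. Let $\cR_i^+$ be the smallest of these sets that strictly contains $\cR_i$, or $\{1,\dots,M\}$ if there is none. The \emph{gap} of receiver $i$ is
\[
\Gamma_i=\cR_i^+\setminus\cR_i .
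\]
The policy is given in Algorithm \ref{alg:pair}.

\begin{algorithm}
\caption{Adaptive Pairing}\label{alg:pair}
\begin{algorithmic}
\STATE Start with $\cS_i=\cR_i=\emptyset$ for all $i$. In each slot:
\STATE 1) Sort the receivers by $|\cR_i|$, breaking ties by index. Split the list into consecutive pairs, with one singleton if $N$ is odd.
\STATE 2) Choose one of these $\lceil N/2\rceil$ groups uniformly at random. Call it $\{a,b\}$, where $\cR_a\subseteq\cR_b$, and $a=b$ for the singleton.
\STATE 3) If $\cS_a\cap\Gamma_b=\emptyset$, send $W_y$ for some $y\in\Gamma_b$. Otherwise, send $W_x+W_y$ for some $x\in\Gamma_a$ and $y\in\cS_a\cap\Gamma_b$.
\STATE 4) Each member of the group that hears the slot stores the packet it decodes. The other receivers ignore the slot.
\STATE 5) While some receiver $i$ has a packet $z\in\cS_i\cap\Gamma_i$, add $z$ to $\cR_i$ and recompute the gaps.
\end{algorithmic}
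\end{algorithm}

\begin{lm}\label{lm:inv}
On every sample path of Algorithm \ref{alg:pair}:
\begin{enumerate}
\item The registered sets form a chain.
\item A member of the chosen group that hears the slot stores exactly one new packet.
\item At the deadline, $|\cS_i\setminus\cR_i|\le N$ for every $i$.
\end{enumerate}
\end{lm}
\textit{Proof outline:} The main point is 3), since the pairs may change in every slot and leave packets unregistered. We show that a newly stored packet is registered by more receivers than any unregistered packet already held by the same receiver. \hfill$\square$

\begin{thm}\label{thm:ach}
Let $L=\lceil N/2\rceil$. Algorithm \ref{alg:pair} is blind, and on every profile it achieves
\[
V\ge \frac CL-\sqrt{\frac{2C\ln N}{L}}-N .
\]
\end{thm}
\textit{Proof:} Assume $C>0$, as otherwise the bound is trivial. The smallest registered set is decoded by all receivers, so $D\ge\min_i|\cS_i|-N$ by Lemma \ref{lm:inv}. Whatever the past, $|\cS_i|$ grows by one in slot $t$ with probability $p_{i,t}/L$, and otherwise stays the same. Hence its final value is a sum of independent Bernoulli variables with mean at least $C/L$. Apply Lemma \ref{lm:min}. \hfill$\square$

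\subsection{Optimality among All Codes}
Algorithm \ref{alg:pair} ignores all but two receivers in each slot. We now construct profiles on which no code can do better in the worst case.

Fix integers $L\ge2$, $r\ge2$ and $n\ge1$. Put
\[
n_0=0,\qquad n_\ell=nr^{\ell-1}\ \ (1\le\ell\le L),\qquad m=n_L,
\]
and let $T\ge3m$. We use \emph{early} receivers $e_1,\dots,e_{L-1}$ and \emph{late} receivers $f_1,\dots,f_L$. There are $L$ profiles, which differ only in the last $m$ slots:
\begin{itemize}
\item Each $e_j$ has success probability $1$ in slots $1,\dots,n_j$.
\item Each $f_j$ has success probability $n_j/m$ in slots $m+1,\dots,2m$.
\item In the last $m$ slots of profile $\ell$, every receiver other than $e_\ell$ and $f_\ell$ has success probability $1$. In profile $L$, only $f_L$ is excepted.
\end{itemize}
All other entries are $0$. Profile $\ell$ has $C=n_\ell$.

In profile $\ell$, receiver $f_\ell$ can use only packets that $e_\ell$ has already decoded. These packets are too few to be of much value in the profiles with larger index. The next lemma shows that the $L$ late receivers must therefore share the channel.

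\begin{lm}\label{lm:key}
Consider any policy, with late receivers as above. Let $G_1,\dots,G_L$ be functions of $(W,U)$, with $G_\ell\in\mathbb F^{n_\ell}$ for $\ell<L$. Given $(U,E^{2m})$, let $J_\ell$ be the set of packets that are determined by $G_\ell$ and are also determined by the symbols that $f_\ell$ hears in slots $m+1,\dots,2m$. Then, for some $\ell$,
\[
\Ex|J_\ell|\le\Big(\frac1L+\frac2r\Big)n_\ell .
\]
\end{lm}
\textit{Proof outline:} Consider the average entropy of a transmission given $G_\ell$ and the past receptions of $f_1,\dots,f_\ell$. It lies in $[0,1]$, and it falls by roughly $\Ex|J_\ell|/n_\ell$ or more from level $\ell-1$ to level $\ell$. \hfill$\square$

\begin{thm}\label{thm:conv}
Let $N\ge3$ and $L=\lceil N/2\rceil$. Let $r\ge2$ and $n\ge1$ be integers with $T\ge3nr^{L-1}$. For every informed policy, one of the $L$ profiles above has $C\ge n$ and
\[
V\le\Big(\frac1L+\frac2r\Big)C .
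\]
\end{thm}
\textit{Proof:} The construction needs $2L-1\le N$ receivers. The profiles agree in slots $1,\dots,2m$, so the encoding functions and the law of the erasures in these slots are the same for all of them. Take $G_\ell=(X_1,\dots,X_{n_\ell})$ for $\ell<L$, and $G_L=W$. These are functions of $(W,U)$, because $E^m$ is deterministic. In profile $\ell$, receiver $f_\ell$ hears nothing outside slots $m+1,\dots,2m$. If $\ell<L$, receiver $e_\ell$ hears exactly $G_\ell$. Hence $D\le|J_\ell|$, and Lemma \ref{lm:key} applies. \hfill$\square$

Theorems \ref{thm:ach} and \ref{thm:conv} give our main result.

\begin{cor}\label{cor:main}
For every $N$, the largest fraction that can be guaranteed on all profiles is $1/\lceil N/2\rceil$, for blind and informed policies alike. For blind policies, the same is true on on-off profiles.
\end{cor}

{\bf Remarks:} 1) No receiver's erasure probability changes more than three times in the construction. 2) The profiles agree up to slot $T-m$, and the proof uses only the first $2m$ transmissions. So the bound holds even if the policy sees the probabilities $T-3m$ slots ahead. 3) The construction uses very small success probabilities, and a deadline that is at least exponential in $N$. Long deadlines are necessary for a loss of order $N$, since Proposition \ref{prop:block} achieves $\Ex Z/\eta_T$. Section \ref{sec:cover} examines the role of the small probabilities.

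\subsection{In-order Delivery}
Algorithm \ref{alg:pair} relies on the freedom to choose which packets are delivered. For layered media, it is more appropriate to replace $D$ by the largest $k$ such that all receivers decode packets $1,\dots,k$.

\begin{cor}\label{cor:order}
For in-order delivery, the largest fraction that blind or informed policies can guarantee on all profiles is $1/N$. It is attained without coding.
\end{cor}
\textit{Proof outline:} The packet order now plays the role of the early receivers, so all $N$ receivers can be late receivers. With the messages fixed in this way, the converse is essentially the degraded-channel bound of \cite{elgamal,wang,gatzianas}. \hfill$\square$

\subsection{Performance Evaluation}
We evaluate the bounds for $N=3$ and $T=3\times10^5$, taking the worst case of $V/C$ over profiles with $C\ge1000$. By Proposition \ref{prop:block}, this is below $0.167$ for every block policy. By Theorem \ref{thm:ach}, it is above $0.463$ for Algorithm \ref{alg:pair}. By Theorem \ref{thm:conv} with $n=1000$ and $r=100$, it is at most $0.52$ for every informed policy.

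\section{Block Scheduling with Known Coverage}\label{sec:cover}
Fix $p_0\in(0,1]$. In a \emph{coverage profile}, every entry lies in $\{0\}\cup[p_0,1]$. Receiver $i$ is \emph{covered} in slot $t$ if $p_{i,t}>0$, so an informed policy knows who is covered. Proposition \ref{prop:block} still applies to this class. However, a policy that keeps several blocks open does much better.

\subsection{Online Scheduling Algorithm}
Algorithm \ref{alg:prio} gives priority to small blocks. The sizes grow so quickly that delivering all smaller blocks to every receiver separately costs little compared with the next block.

\begin{algorithm}
\caption{Smallest Unfinished Block First}\label{alg:prio}
\begin{algorithmic}
\STATE 1) Fix $\delta\in(0,\frac12)$ and set $\beta=1+N/(p_0\delta^2)$. Draw $\theta$ uniformly from $[0,1)$.
\STATE 2) Form disjoint blocks of sizes $K_j=\lfloor\beta^{j+\theta}\rfloor$, $j=0,1,\dots$, for as long as enough packets remain.
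\STATE 3) In each slot, send a new coded packet of the first block $j$ of which some covered receiver has heard fewer than $K_j$ coded packets. Idle if there is no such block.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:prio}
On every coverage profile, Algorithm \ref{alg:prio} achieves
\[
V\ge\frac{(1-\delta)(1-1/\beta)}{(1+2\delta)\ln\beta}\,C-b,
\]
where $b$ depends only on $N$, $p_0$ and $\delta$.
\end{thm}
\textit{Proof outline:} The largest block of size at most about $C/(1+2\delta)$ is completed with probability at least about $1-\delta$. The random shift makes its expected size about $C/((1+2\delta)\ln\beta)$. \hfill$\square$

\subsection{Asymptotic Optimality}
\begin{thm}\label{thm:window}
Let $S\ge2$ and $n\ge1$ be integers with $N\ge S^42^{S+1}$ and $T\ge nS^22^{S+1}$. For every informed policy there is an on-off profile with $C\ge n$ and $V\le C/(S\ln2)$.
\end{thm}
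\textit{Proof outline:} The receivers hear overlapping windows of slots, with lengths spanning a factor $2^S$. Any of these lengths may turn out to be the bottleneck. By submodularity, achieving the fraction $c$ at all lengths uses about $c\ln2$ units of entropy per slot for each doubling of the length. \hfill$\square$

\begin{cor}\label{cor:log}
Fix $p_0$, and let $\gamma_N$ be the supremum of the fractions that informed policies can guarantee on coverage profiles. As $N\to\infty$,
\[
-4\ln\ln N-O(1)\le\frac1{\gamma_N}-\ln N\le2\ln\ln N+O(1).
\]
\end{cor}

{\bf Remark:} On an on-off profile, a blind policy learns the erasures of a slot just after transmitting, and an informed policy learns them just before. By Corollaries \ref{cor:main} and \ref{cor:log}, this difference of one slot changes the optimal loss factor from $\lceil N/2\rceil$ to $(1+o(1))\ln N$.

\section{Conclusion}\label{sec:concl}
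We determined how far adaptive NC with a hard deadline can be improved under arbitrary channel dynamics. For a fixed number $N\ge2$ of receivers and long deadlines, block size adaptation guarantees no positive fraction of the cut-set bound. Adaptive pairing guarantees $1/\lceil N/2\rceil$, and no causal code guarantees more. With known coverage and nonzero success probabilities bounded below, the loss factor becomes logarithmic in $N$. We leave open the second-order term in Corollary \ref{cor:log}, and the exact worst case when $N$ grows with $T$.

\appendix
Two of the proofs use summation by parts in the following form. Let $0<w_1<\dots<w_Q$, let $d_1,\dots,d_Q$ be real, and put $d_0=0$. Then
\[
\sum_{j=1}^Q\frac{d_j-d_{j-1}}{w_j}=\frac{d_Q}{w_Q}+\sum_{j<Q}\frac{d_j}{w_j}\Big(1-\frac{w_j}{w_{j+1}}\Big).
\]
So if the left side is at most $\kappa$, then
\begin{equation}\label{eq:abel}
\min_j\frac{d_j}{w_j}\le\frac{\kappa}{1+\sum_{j<Q}(1-w_j/w_{j+1})}.
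\end{equation}

\subsection{Proof of Lemma \ref{lm:min}}
For $\lambda>0$,
\[
\Ex e^{-\lambda S_i}\le e^{-\mu(1-e^{-\lambda})}\le e^{-\mu\lambda+\mu\lambda^2/2}.
\]
Summing over $i$ gives $\Ex e^{\lambda(\mu-\min_iS_i)}\le Ne^{\mu\lambda^2/2}$. Markov's inequality with $\lambda=a/\mu$ gives the first claim. Jensen's inequality gives $\mu-\Ex\min_iS_i\le(\ln N)/\lambda+\mu\lambda/2$. The infimum over $\lambda$ gives the second claim.

\subsection{Proof of Proposition \ref{prop:block}}
For $n\le k\le m$, define profile $k$ as follows. Receiver $1$ hears exactly slots $1,\dots,m$, and all other receivers hear exactly slots $m+1,\dots,m+k$. Then $C=k$.

Let $K$ be the size of the first block if it is started by slot $m$, and let $K=0$ otherwise. The law of $K$ does not depend on $k$. No block is completed by slot $m$, and receiver $1$ hears nothing afterwards. Thus only the first block can be completed, and only if it is started by slot $m$ and has size at most $k$. In profile $k$, therefore, $V\le v_k:=\Ex[K\mathbf 1\{K\le k\}]$. Moreover,
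\[
\frac{v_n}{n}+\sum_{k=n+1}^m\frac{v_k-v_{k-1}}{k}\le\Pr(K\le m)\le1 .
\]
Applying (\ref{eq:abel}) with $(w_1,\dots,w_Q)=(n,\dots,m)$ proves the bound.

Now take $n=\lceil\alpha T\rceil$ for a fixed $\alpha\in(0,\frac12)$. Since $C\ge\alpha T$, any guaranteed fraction is at most $1/(1+\ln\frac1{2\alpha})$. This tends to $0$ with $\alpha$.

For the last claim, send one block with $\Pr(K=k)=1/(k\eta_T)$ for $1\le k\le T$. It is completed exactly when $K\le Z$, so $V=\Ex Z/\eta_T$.

\subsection{Proof of Lemma \ref{lm:inv}}
1) Suppose the registered sets form a chain. Each of them is then contained in $\cR_i$ or contains $\cR_i^+$. For $z\in\Gamma_i$, the set $\cR_i\cup\{z\}$ lies between $\cR_i$ and $\cR_i^+$. So every registration preserves the chain. Step 5 terminates because registered sets only grow.

2) By step 5, at the start of every slot
\begin{equation}\label{eq:clean}
\cS_i\cap\cR_i^+=\cR_i\quad\text{for all }i.
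\end{equation}
A receiver stores at most one packet per slot, so at that time $|\cR_i|<T\le M$. Hence all gaps are nonempty.

If $\cS_a\cap\Gamma_b=\emptyset$, the packet $y\in\Gamma_b$ is new to $a$. It is also new to $b$, by (\ref{eq:clean}).

If $\cS_a\cap\Gamma_b\ne\emptyset$, then $\cR_a\ne\cR_b$, since otherwise $\Gamma_a=\Gamma_b$ and (\ref{eq:clean}) would fail. As $a$ and $b$ are adjacent in the sorted list, $\cR_a^+=\cR_b$. So $b$ holds $x$, while $a$ holds $y$. From $W_x+W_y$, receiver $a$ decodes $x\in\Gamma_a$ and receiver $b$ decodes $y\in\Gamma_b$. Both packets are new to these receivers, by (\ref{eq:clean}).

3) Call the packets in $\cS_i\setminus\cR_i$ the \emph{spares} of $i$. Let $\pi(z)=|\{j:z\in\cR_j\}|$, which never decreases with time. We claim that if $i$ stores $z$ in some slot, then at the start of that slot
\begin{equation}\label{eq:pop}
\pi(z)>\pi(z')\quad\text{for every spare $z'$ of $i$.}
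\end{equation}

We first find a set $\cR_j^+$ that contains $z$ and no spare of $i$. If $z\in\Gamma_i$, then $j=i$ works by (\ref{eq:clean}). By the proof of 2), the only other case is
\[
i=a,\quad \cR_a^+=\cR_b,\quad z\in\Gamma_b,\quad \cS_a\cap\Gamma_b=\emptyset .
\]
Here $\cR_b^+=\cR_a^+\cup\Gamma_b$, so $\cS_a\cap\cR_b^+=\cR_a$, and $j=b$ works.

Now let $z'$ be a spare of $i$. Since $z'\notin\cR_j^+$, the set $\cR_j^+$ is not $\{1,\dots,M\}$, so it equals some $\cR_k$. By the chain property, every registered set that contains $z'$ contains $\cR_k$, and hence $z$. The set $\cR_k$ contains $z$ but not $z'$. This proves (\ref{eq:pop}).

List the spares of $i$ at the deadline as $z_1,\dots,z_s$, in the order in which they were stored. Let $\pi_k$ be the value of $\pi(z_k)$ at the start of the slot in which $i$ stored $z_k$. For $k\ge2$, the packet $z_{k-1}$ was a spare at that time. By (\ref{eq:pop}) and the monotonicity of $\pi$, we get $\pi_k>\pi_{k-1}$. Since $0\le\pi_k\le N-1$, it follows that $s\le N$.

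\subsection{Proof of Lemma \ref{lm:key}}
For $m<t\le2m$, let $Y_t^\ell=X_t$ if at least one of $f_1,\dots,f_\ell$ hears slot $t$, and let $Y_t^\ell$ be an erasure symbol otherwise. The probability $q_\ell$ of the former event does not depend on $t$. By the union bound,
\begin{equation}\label{eq:q}
q_\ell m\le n_1+\dots+n_\ell\le\frac r{r-1}\,n_\ell .
\end{equation}
Write $Y^\ell$ for the whole sequence, and $Y^\ell_{<t}$ for its part before slot $t$. Let $Y^0$ and $G_0$ be constants, and put $\Omega=(U,E^{2m})$. For $0\le \ell,j\le L$, define
\[
h(\ell,j)=\frac1m\sum_{t=m+1}^{2m}H(X_t\mid Y^\ell_{<t},G_j,U,E^{t-1})\in[0,1].
\]
Since $Y^{\ell-1}_{<t}$ is a function of $(Y^\ell_{<t},E^{t-1})$,
\begin{equation}\label{eq:mono}
h(\ell,j)\le h(\ell-1,j).
\end{equation}

The pair $(Y^\ell_{\le t},G_j)$ is a function of $(W,U,E^t)$, and later erasures are independent of this triple. Also, $E_t$ is independent of $(X_t,Y^\ell_{<t},G_j,U,E^{t-1})$. Using the chain rule and these two facts in turn,
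\begin{align}
H(Y^\ell\mid G_j,\Omega)&=\sum_{t=m+1}^{2m}H(Y^\ell_t\mid Y^\ell_{<t},G_j,U,E^t)\nonumber\\
&=q_\ell m\,h(\ell,j).\label{eq:chain}
\end{align}

Given $\Omega$, the set $J_\ell$ is fixed and $W$ is still uniform. The packets in $J_\ell$ are then a function of $G_\ell$, and also a function of $Y^\ell$. Hence
\begin{align*}
\Ex|J_\ell|&\le I(G_\ell;Y^\ell\mid\Omega)\\
&=I(G_{\ell-1};Y^\ell\mid\Omega)\\
&\quad+H(Y^\ell\mid G_{\ell-1},\Omega)-H(Y^\ell\mid G_\ell,\Omega)\\
&\le n_{\ell-1}+q_\ell m\,[h(\ell,\ell-1)-h(\ell,\ell)]\\
&\le n_{\ell-1}+q_\ell m\,\Delta_\ell ,
\end{align*}
where $\Delta_\ell=h(\ell-1,\ell-1)-h(\ell,\ell)$. The second inequality uses $H(G_{\ell-1})\le n_{\ell-1}$ and (\ref{eq:chain}), and the third uses (\ref{eq:mono}).

The sum $\sum_{\ell=1}^L\Delta_\ell=h(0,0)-h(L,L)$ is at most $1$, so $\Delta_\ell\le1/L$ for some $\ell$. For this $\ell$, (\ref{eq:q}) gives
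\[
\frac{\Ex|J_\ell|}{n_\ell}\le\frac1r+\frac1L+\frac1{(r-1)L}\le\frac1L+\frac2r,
\]
because $(r-1)L\ge r$.

\subsection{Proof of Corollary \ref{cor:main}}
Theorem \ref{thm:ach} guarantees $1/L$, where $L=\lceil N/2\rceil$. For $N\le2$, this is optimal because $V\le C$. For $N\ge3$, fix $r$ and apply Theorem \ref{thm:conv} with $n=\lfloor T/(3r^{L-1})\rfloor$. Since $C\ge n=\Omega(T)$, no fraction above $1/L+2/r$ can be guaranteed. Now let $r\to\infty$.

Suppose next that blind policies guarantee $c$ on on-off profiles. Run them on an arbitrary profile and condition on $E^T$. They then behave exactly as on the on-off profile given by $E^T$, whose cut-set bound is $Z$. Hence $V\ge c\,\Ex Z-o(T)\ge cC-o(T)$ by Lemma \ref{lm:min}. So they guarantee $c$ on all profiles, and $c\le1/L$.

\subsection{Proof of Corollary \ref{cor:order}}
In each slot, choose one receiver uniformly at random and send the first packet that it has not stored. The other receivers ignore the slot. Each receiver stores a prefix, whose length is a sum of independent Bernoulli variables with mean at least $C/N$. By Lemma \ref{lm:min}, this guarantees $1/N$.

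For the converse, the case $N=1$ follows from $V\le C$. For $N\ge2$, use the profiles of Theorem \ref{thm:conv} with $L=N$ late receivers and no early receivers. Take $G_\ell=(W_1,\dots,W_{n_\ell})$. In profile $\ell$, let $D'$ be the length of the common decoded prefix, and let $S_\ell$ be the number of slots heard by $f_\ell$. Then $\min(D',n_\ell)\le|J_\ell|$ and $D'\le S_\ell$. As $S_\ell$ has mean $n_\ell$ and variance at most $n_\ell$,
\[
\Ex D'\le\Ex|J_\ell|+\Ex(S_\ell-n_\ell)^+\le\Ex|J_\ell|+\sqrt{n_\ell}.
\]
Apply Lemma \ref{lm:key} with $n=\lfloor T/(3r^{N-1})\rfloor$. Let $T\to\infty$, and then $r\to\infty$.

\subsection{Proof of Theorem \ref{thm:prio}}
Put $z=C/(1+2\delta)$. We may assume $z\ge\beta$, since smaller values of $C$ are absorbed in $b$. Condition on $\theta$, and let $j\ge0$ be the largest index with $x:=\beta^{j+\theta}\le z$. Then
\begin{equation}\label{eq:small}
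\sum_{k<j}K_k\le\frac{z}{\beta-1}=\frac{p_0\delta^2z}{N}.
\end{equation}
In particular, $\sum_{k\le j}K_k\le(1+\delta^2)z\le C\le M$, so block $j$ is formed.

Let $\Lambda$ be the number of slots given to blocks $0,\dots,j-1$. In each such slot, given the past, some receiver that still needs the transmitted block hears it with probability at least $p_0$. There are at most $N\sum_{k<j}K_k$ such receptions in total. By (\ref{eq:small}), $\Ex\Lambda\le\delta^2z$, and so $\Pr(\Lambda>\delta z)\le\delta$. Since $(1+\delta)z=C-\delta z$ and $z\ge C/2$, Lemma \ref{lm:min} gives
\[
\Pr(Z<(1+\delta)z)\le Ne^{-\delta^2C/8}.
\]

Suppose that $\Lambda\le\delta z$ and $Z\ge(1+\delta)z$, but some receiver ends with fewer than $K_j$ coded packets of block $j$. This receiver is covered whenever it hears a slot, so every slot that it hears carries one of the blocks $0,\dots,j$. It therefore hears block $j$ at least $Z-\Lambda\ge z\ge K_j$ times, a contradiction. Thus, given $\theta$, all receivers decode block $j$ with probability at least $1-\delta-Ne^{-\delta^2C/8}$.

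Finally, $\log_\beta(z/x)$ is uniform on $[0,1)$, so $\Ex x=z(1-1/\beta)/\ln\beta$. Using $x-1\le K_j\le C$,
\[
V\ge(1-\delta)(\Ex x-1)-NCe^{-\delta^2C/8}.
\]
The subtracted term $NCe^{-\delta^2C/8}$ is at most $8N/\delta^2$, which proves the theorem.

\subsection{Proof of Theorem \ref{thm:window}}
\emph{The profiles.} Let $B=S^2$ and $m=nB2^S$, so that $T\ge2m$. Arrange slots $1,\dots,m$ on a circle. At scale $s\in\{0,\dots,S\}$, cut the circle into $B2^{S-s}$ cells of $n2^s$ consecutive slots, starting from slot $1$. A \emph{window of type $(s,k)$} is a union of $k$ cyclically consecutive cells of scale $s$.

We use the types $(s,k)$ with $0\le s<S$ and $B\le k<2B$, together with $(S,B)$, which is the whole circle. Number these types $1,\dots,Q$ by increasing window length $w_1<\dots<w_Q$. Assign a separate receiver to every window of each type. This requires at most
\[
1+\sum_{s<S}B^22^{S-s}\le B^22^{S+1}\le N
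\]
receivers.

In the first $T-m$ slots, an assigned receiver hears exactly its window, and an unassigned receiver hears nothing. In the last $m$ slots of profile $j$, the receivers of types $j,\dots,Q$ hear nothing, and all others hear everything. Profile $j$ has $C=w_j\ge n$.

\emph{The entropy bound.} Fix the seed $U$. Then $X_1,\dots,X_m$ are the same functions of $W$ in all the profiles. Let $A_j$ be the set of packets that are determined by $X_I=(X_t)_{t\in I}$ for every window $I$ of types $j,\dots,Q$. Put $A_0=\emptyset$. Then $A_0\subseteq A_1\subseteq\dots\subseteq A_Q$, and $D\le|A_j|$ in profile $j$.

For a set $A$ of packets, let $g(s,k;A)\in[0,1]$ be the average of $H(X_I\mid W_A)/|I|$ over the windows $I$ of type $(s,k)$, one for each starting cell. Write $g_j(A)$ for its value at the $j$th type. Every window of that type determines $W_{A_j}$, so the chain rule gives
\begin{equation}\label{eq:w1}
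g_j(A_{j-1})-g_j(A_j)=\frac{|A_j|-|A_{j-1}|}{w_j}.
\end{equation}

Next, fix $A$ and $s<S$. Let $F(k)$ be the average of $H(X_I\mid W_A)$ over windows of type $(s,k)$, with $F(0)=0$. For $1\le k<2B$, apply submodularity to a window of $k$ cells and its shift by one cell, and average over the starting cell. This gives $F(k+1)+F(k-1)\le2F(k)$. Hence $F(k)/k$ is nonincreasing, that is,
\begin{equation}\label{eq:w2}
g(s,k+1;A)\le g(s,k;A),\qquad 1\le k<2B.
\end{equation}
This is the sliding-window inequality of \cite{jiang}.

The windows of type $(s+1,B)$ are the windows of type $(s,2B)$ that start at every second cell. Shifting them by one cell gives the remaining windows of type $(s,2B)$. A shift drops at most $n2^s$ symbols, so it lowers $H(X_I\mid W_A)$ by at most $n2^s$. The average entropy over type $(s+1,B)$ therefore exceeds the average over type $(s,2B)$ by at most $n2^s/2$. Dividing by the window length $2Bn2^s$,
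\begin{equation}\label{eq:w3}
g(s+1,B;A)\le g(s,2B;A)+\frac1{4B}.
\end{equation}

By (\ref{eq:w2}) and (\ref{eq:w3}), the difference $g_{j+1}(A)-g_j(A)$ is at most $0$ within a scale. It is at most $1/(4B)$ at each of the $S$ changes of scale. Summing (\ref{eq:w1}) over $j$,
\begin{align*}
\sum_{j=1}^Q\frac{|A_j|-|A_{j-1}|}{w_j}&=g_1(A_0)-g_Q(A_Q)\\
&\quad+\sum_{j<Q}[g_{j+1}(A_j)-g_j(A_j)]\\
&\le1+\frac S{4B}=1+\frac1{4S}.
\end{align*}

\emph{The worst profile.} The window lengths satisfy
\[
\sum_{j<Q}\Big(1-\frac{w_j}{w_{j+1}}\Big)=S\sum_{k=B}^{2B-1}\frac1{k+1}\ge S\Big(\ln2-\frac1{2B}\Big).
\]
Average the entropy bound over $U$, and apply (\ref{eq:abel}) with $d_j=\Ex|A_j|$. For some profile,
\[
\frac VC\le\frac{1+1/(4S)}{1+S\ln2-1/(2S)}\le\frac1{S\ln2},
\]
where the last step uses $(\ln2)/4\le1-1/(2S)$.

\subsection{Proof of Corollary \ref{cor:log}}
For large $N$, Theorem \ref{thm:prio} with $\delta=1/\ln N$ gives
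\[
1/\gamma_N\le(1+O(\delta))\ln\beta=\ln N+2\ln\ln N+O(1).
\]
For the other direction, let $S$ be the largest integer with $S^42^{S+1}\le N$. On-off profiles are coverage profiles, so Theorem \ref{thm:window} with $n=\lfloor T/(S^22^{S+1})\rfloor$ gives $1/\gamma_N\ge S\ln2$. Since $N<(S+1)^42^{S+2}$ and $S\le\log_2N$, we have $S\ln2\ge\ln N-4\ln\ln N-O(1)$.

\end{document}
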